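# Total stability of Gaussian kernel methods under vanishing regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known total stability bounds for kernel methods deteriorate like a power of $1/\lambda$, although consistency requires the regularization parameter $\lambda$ to tend to zero. We show that the sensitivity to the width of a Gaussian kernel is only of order $\log^2(1/\lambda)$, for every input distribution and with a constant that does not depend on the dimension. The reason is a comparison theorem. If the metric in a Gaussian kernel on a Hilbert space changes by a factor $e^{\pm\delta}$, then, after multiplication by a function close to one, the regularized integral operator changes by a factor of at most $\exp(C\delta\log^2(e/\lambda))$. The multiplier cannot be omitted, and the exponent $2$ in this theorem is optimal. We deduce stability bounds for least squares predictions, for the risks of support vector machines with Lipschitz losses, and for data dependent kernels. For hierarchical Gaussian kernels on $\mathbb R^d$, we bound the sensitivity to the weights of all layers by $Cd\log(e/\lambda)$, uniformly in the depth, the width and the index sets. From depth two on, a dependence on $d$ is unavoidable.

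**Key words and phrases.** Machine learning; total stability; Gaussian kernel; bandwidth; hierarchical kernel; regularization.

**AMS Subject Classification Numbers.** 68Q32, 62G08, 62G35, 46E22.

## 1 Introduction

A support vector machine (SVM) $f_{\mathrm P,\lambda,k}$ is determined by a distribution $\mathrm P$, a regularization parameter $\lambda$ and a kernel $k$; see Steinwart and Christmann (2008). The last two usually come from a grid search or an iterative method, so they are known only approximately. Christmann, Xiang and Zhou (2018) therefore introduced *total stability*, meaning stability under simultaneous changes of all three arguments. They proved Lipschitz bounds for smooth losses when $\lambda$ exceeds a fixed threshold, and for all $\lambda$ when the two reproducing kernel Hilbert spaces (RKHSs) are nested. Köhler and Christmann (2022) removed these restrictions. In their bound the kernels contribute a term of order $\lambda^{-1}\|k_1-k_2\|_\infty^{1/2}$.

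For the Gaussian kernel $k_\gamma(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$, this term is small only if the relative error in $\gamma$ is much smaller than $\lambda^2$. Since $\lambda$ is typically a negative power of the sample size, such bounds do not explain why coarse geometric grids work. No argument based on $\|k_1-k_2\|_\infty$ alone can avoid a power of $\lambda$: for $Y\equiv1$, the constant kernels $0$ and $\lambda$ give the least squares solutions $0$ and $1/2$.

The other standard tool is the Fourier transform. On $\mathbb R^d$ it shows, for $\gamma_1<\gamma_2$, that the RKHS of $k_{\gamma_2}$ embeds into that of $k_{\gamma_1}$ with norm $(\gamma_2/\gamma_1)^{d/2}$. See Steinwart, Hush and Scovel (2006), Belkin (2018), and the application to unknown length scales by Capone, Lederer and Hirche (2022). This comparison holds in one direction only, and it degenerates as $d$ grows.

The aim of this paper is to remove both the power of $\lambda$ and the dimension. For the least squares loss, for example, we prove
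$$
\|f_{\mathrm P,\lambda_1,k_{\gamma_1}}-f_{\mathrm P,\lambda_2,k_{\gamma_2}}\|_{L_2(\mathrm P_X)}
\le C\|Y\|_{L_2(\mathrm P)}\Big(\Big|\log\frac{\lambda_1}{\lambda_2}\Big|+\log^2\Big(\frac e{\lambda_1}\Big)\Big|\log\frac{\gamma_1}{\gamma_2}\Big|\Big).\tag{1.1}
$$
Here $\lambda_1\le1$, the constant $C$ is universal, and the inputs may have any distribution on any separable Hilbert space. In particular, (1.1) holds for every finite data set.

The main result is the comparison in Theorem 2.3, whose exponent is optimal by Theorem 4.1. Its proof rests on one observation. We can subtract from $\|x-x'\|^2$ a term $r(x)+r(x')$, where $r$ is a local Gaussian width of the data, so that the remainder is dominated by a very flat kernel around every data point. Multiplication by so flat a kernel hardly enlarges a Gaussian kernel.

Section 2 states the comparison and derives total stability from it. Section 3 treats the hierarchical Gaussian kernels of Steinwart, Thomann and Schmid (2016). Section 4 contains applications and lower bounds, and Section 5 a discussion. The proofs are collected in the appendix.

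## 2 Results for Gaussian kernels

**Assumption 2.1.** The input space $\mathcal X$ is a complete separable metric space, and $\mathcal Y\subset\mathbb R$ is closed. Kernels used for learning are measurable, have separable RKHSs, and satisfy $k(x,x)\le1$.

This assumption holds throughout. The letters $C$ and $c$ denote positive universal constants that may change from line to line. For $\eta\in(0,1]$ we put $\ell(\eta):=\log(e/\eta)$.

Given a probability measure $\mu$ on $\mathcal X$, we write $K_j$ for the integral operator of $k_j$ on $L_2(\mu)$, and $H_j$ for the RKHS of $k_j$. Bounded functions act on $L_2(\mu)$ by multiplication. For self-adjoint operators or symmetric functions of two variables, $S\preceq T$ means that $T-S$ is positive semidefinite.

**Definition 2.2.** Two kernels $k_1,k_2$ are *$(\varepsilon,\eta)$-close* if, for every probability measure $\mu$ on $\mathcal X$, there is a measurable $w:\mathcal X\to[e^{-\varepsilon},e^\varepsilon]$ such that
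$$
e^{-\varepsilon}(K_1+\eta)\preceq w(K_2+\eta)w\preceq e^{\varepsilon}(K_1+\eta).\tag{2.1}
$$

The relation is symmetric in $k_1$ and $k_2$. For $w\equiv1$ and an empirical measure, (2.1) is essentially the spectral approximation of regularized Gram matrices used by Avron et al. (2017). The multiplier $w$ is what makes a dimension-free result possible.

Let $\xi:\mathcal X\to\mathcal E$ be a measurable map into a separable real Hilbert space. For a bounded operator $A\succeq0$ on $\mathcal E$, define
$$
k_A(x,x'):=\exp\big(-\langle\xi(x)-\xi(x'),A(\xi(x)-\xi(x'))\rangle\big).
$$
The Thompson distance $\delta(A_1,A_2)$ is the smallest $\delta\ge0$ with $e^{-\delta}A_1\preceq A_2\preceq e^\delta A_1$. For $A_j=\gamma_j^{-2}I$ it equals $2|\log(\gamma_1/\gamma_2)|$.

**Theorem 2.3.** *There is a universal constant $C_0$ such that, for all $\mathcal E$ and $\xi$, all $A_1,A_2$ at finite Thompson distance, and all $\eta\in(0,1]$, the kernels $k_{A_1}$ and $k_{A_2}$ are $(\varepsilon,\eta)$-close with*
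$$
\varepsilon=C_0\log^2(e/\eta)\,\delta(A_1,A_2).
$$

**Remark 2.4.**

(i) The theorem covers Gaussian kernels with one width, with coordinatewise widths, or with a full metric, on top of any feature map. By Schoenberg (1938), it also covers $\exp(-\|x-x'\|^\alpha/\gamma^\alpha)$ for $0<\alpha\le2$.

(ii) By the min-max principle, corresponding eigenvalues of $K_1+\eta$ and $K_2+\eta$ agree up to a factor $e^{3\varepsilon}$.

We now turn to learning. For a loss $L:\mathcal X\times\mathcal Y\times\mathbb R\to[0,\infty)$, write $\mathcal R_{\mathrm P}(f):=\mathbb E_{\mathrm P}L(X,Y,f(X))$. Let $f_{\mathrm P,\lambda,k}$ minimize $\mathcal R_{\mathrm P}(f)+\lambda\|f\|_H^2$ over the RKHS $H$ of $k$. For the losses below, it exists and is unique (Steinwart and Christmann, 2008, Chapter 5). We abbreviate $f_j:=f_{\mathrm P_j,\lambda_j,k_j}$.

**Assumption 2.5.** We have $\lambda_1\in(0,1]$ and $\varepsilon\in(0,1/2]$. The kernels $k_1,k_2$ are $(\varepsilon,\lambda_1)$-close, and
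$$
e^{-\varepsilon}\lambda_1\le\lambda_2\le e^\varepsilon\lambda_1,\qquad e^{-\varepsilon}\mathrm P_1\le\mathrm P_2\le e^\varepsilon\mathrm P_1 .
$$

The first stability result allows an arbitrary test distribution $\mathrm Q$.

**Theorem 2.6.** *Let Assumption 2.5 hold, let $L(x,y,t)=(y-t)^2$, and let $\mathbb E_{\mathrm P_1}Y^2<\infty$. Let $\mathrm Q$ be a probability measure on $\mathcal X$ and $\tau\ge1$ a constant such that*
$$
\|f\|^2_{L_2(\mathrm Q)}\le\tau\big(\|f\|^2_{L_2(\mathrm P_{1,X})}+\lambda_1\|f\|_{H_1}^2\big),\qquad f\in H_1.\tag{2.2}
$$
*Then*
$$
\|f_1-f_2\|_{L_2(\mathrm Q)}\le C\sqrt\tau\,\varepsilon\,\|Y\|_{L_2(\mathrm P_1)} .
$$

One can take $\tau=1$ for $\mathrm Q=\mathrm P_{1,X}$. One can take $\tau=1/\lambda_1$ for every $\mathrm Q$, and Dirac measures then give a bound in the supremum norm.

**Assumption 2.7.** There is a constant $c_L\ge1$ such that $L$ is convex and $c_L$-Lipschitz in its last argument, $\mathcal R_{\mathrm P_1}(0)\le c_L$, and
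$$
L(x,y,2t)\le c_L\big(1+L(x,y,0)+L(x,y,t)\big)\quad\text{for all }x,y,t.
$$

The hinge and logistic classification losses satisfy this assumption. So do the Huber, pinball and $\epsilon$-insensitive losses when $Y$ is integrable. We write $C_L$ for constants that depend only on $c_L$.

**Theorem 2.8.** *Let Assumptions 2.5 and 2.7 hold, and put $J_j:=\mathcal R_{\mathrm P_j}(f_j)+\lambda_j\|f_j\|^2_{H_j}$. Then*
$$
|J_1-J_2|\le C_L\varepsilon,\qquad
|\mathcal R_{\mathrm P_1}(f_1)-\mathcal R_{\mathrm P_2}(f_2)|\le C_L\sqrt\varepsilon,\qquad
\|f_1-f_2\|_\infty\le C_L\sqrt{\varepsilon/\lambda_1}.
$$
*If $L$ also has a $c_L$-Lipschitz derivative $L'$ in its last argument, then*
$$
\mathbb E_{\mathrm P_1}\big(L'(X,Y,f_1(X))-L'(X,Y,f_2(X))\big)^2\le C_L\varepsilon .
$$

For logistic classification, the last expression is the mean squared difference of the predicted class probabilities.

**Corollary 2.9.** *Let $k_j=k_{A_j}$ and $\lambda_1\le1$, and let $\mathrm P_1,\mathrm P_2$ be mutually absolutely continuous. Then Theorems 2.6 and 2.8 apply with*
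$$
\varepsilon=\Big\|\log\frac{d\mathrm P_2}{d\mathrm P_1}\Big\|_\infty+\Big|\log\frac{\lambda_1}{\lambda_2}\Big|+C_0\,\ell(\lambda_1)^2\,\delta(A_1,A_2),
$$
*provided that this number is at most $1/2$. Inequality (1.1) holds without this restriction.*

The next result concerns test predictions after an arbitrary data dependent choice of the hyperparameters.

**Corollary 2.10.** *Let $L$ be the least squares loss, and let $\mathrm D$ be the empirical measure of $n\ge4$ independent observations from $\mathrm P$. Fix $A$, $\vartheta\in(0,1)$ and $\lambda\in[Cn^{-1}\log(n/\vartheta),1]$. With probability at least $1-\vartheta$,*
$$
\|f_{\mathrm D,\hat\lambda,k_{\hat A}}-f_{\mathrm D,\lambda,k_A}\|_{L_2(\mathrm P_X)}\le C\hat\varepsilon\,\|Y\|_{L_2(\mathrm D)}
$$
*simultaneously for all $(\hat\lambda,\hat A)$ with $\hat\varepsilon:=|\log(\hat\lambda/\lambda)|+C_0\ell(\lambda)^2\delta(A,\hat A)\le1/2$.*

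## 3 Results for hierarchical Gaussian kernels

Let $\mathcal X\subset\mathbb R^d$ and write $z=x-x'$. A hierarchical Gaussian kernel of depth $m$ is given by a finite rooted tree with leaves in layer $1$ and root in layer $m$. A leaf $v$ has an index set $I_v\subset\{1,\dots,d\}$. The kernels of the leaves and of the other nodes are, respectively,
$$
k_v=\exp\Big(-\sum_{j\in I_v}a_{v,j}z_j^2\Big),\qquad
k_v=\exp\Big(-\sum_{u\text{ child of }v}a_{v,u}(1-k_u)\Big),\tag{3.1}
$$
with positive weights $a$. The kernel used for learning is that of the root. This is the construction of Steinwart, Thomann and Schmid (2016), with the widths absorbed into the weights.

Changes of the root weights are covered by Theorem 2.3, with $\xi$ the direct sum of the feature maps of the children. Now let two kernels $k_1,k_2$ have the same tree and index sets, but weights $a$ and $\tilde a$. Let $\delta_i$ be the largest value of $|\log(\tilde a/a)|$ among the weights of layer $i$, and put $\delta:=\delta_1+\dots+\delta_m$.

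**Theorem 3.1.** *For every $\eta\in(0,1]$, the kernels $k_1,k_2$ are $(\varepsilon,\eta)$-close with multiplier $w\equiv1$ and*
$$
\varepsilon=C\,d\,\log(e/\eta)\,\delta .
$$
*The constant $C$ does not depend on the depth, the number of nodes, the index sets, the weights or $\mathcal X$. Hence Corollaries 2.9 and 2.10 carry over, with $Cd\,\ell(\lambda)\delta$ as the kernel term.*

Christmann, Xiang and Zhou (2018) bounded $\|k_1-k_2\|_\infty$ for bounded $\mathcal X$ and normalized weights, with constants that can grow exponentially in $m$. They asked whether stability persists when the depth and the index sets are not fixed. Theorem 3.1 gives a positive answer in the sense that one constant serves all architectures.

## 4 Examples

Consider first a grid search over $\gamma\in[\gamma_-,\gamma_+]$ with the least squares loss and $\lambda\in[1/n,1]$. By (1.1), a geometric grid of
$$
O\big(1+\varepsilon^{-1}\log^2(en)\log(\gamma_+/\gamma_-)\big)
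$$
widths reproduces the fitted values of every width in the interval, up to a root mean square error of $\varepsilon\|Y\|_{L_2(\mathrm D)}$. This holds for every data set in every dimension. Corollary 2.10 and a union bound over the grid give the analogous statement for test predictions.

Next, suppose that a width or a metric is estimated from the training data with relative error $O_{\mathrm P}(n^{-1/2})$, and that $\mathbb EY^2<\infty$. By Corollary 2.10, the effect on the predictor in $L_2(\mathrm P_X)$ is $O_{\mathrm P}(n^{-1/2}\log^2n)$, even if $\lambda$ is as small as $C\log(n)/n$. No sample splitting is needed.

The remaining examples are lower bounds. The first uses a tree of mutually orthogonal line segments.

**Theorem 4.1.** *Theorem 2.3 becomes false if $\log^2(e/\eta)$ is replaced by $\log^\alpha(e/\eta)$ with any $\alpha<2$. This is so even for the kernels $k_\gamma$ on finite-dimensional spaces.*

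One logarithm is necessary for the predictions themselves, already on the line. In particular, the dependence on $\eta$ in Theorem 3.1 is optimal.

**Proposition 4.2.** *Let $L$ be the least squares loss. For arbitrarily small $\lambda$, there are a distribution $\mathrm P$ on $\mathbb R\times\mathbb R$ with $\mathbb EY^2=1$ and widths with $|\log(\gamma_1/\gamma_2)|\le C/\ell(\lambda)$ such that*
$$
\|f_{\mathrm P,\lambda,k_{\gamma_1}}-f_{\mathrm P,\lambda,k_{\gamma_2}}\|_{L_2(\mathrm P_X)}\ge c.
$$

Finally, a second layer destroys dimension-free logarithmic stability.

**Proposition 4.3.** *Let $d$ be large and even, and let $\lambda=\eta=1/d$.*

*(i) There are two hierarchical Gaussian kernels of depth two on $\mathbb R^d$ with $\delta\le C\sqrt\lambda$, and a distribution $\mathrm P$ with $|Y|=1$, whose least squares solutions are at least $1/4$ apart in $L_2(\mathrm P_X)$.*

*(ii) There are matrices with $\delta(A_1,A_2)\le C\sqrt\eta$ for which (2.1) fails with $w\equiv1$ and $\varepsilon=1/2$. Thus the multiplier in Theorem 2.3 cannot be omitted.*

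## 5 Discussion

Predictions and risks of Gaussian kernel methods remain stable as $\lambda\to0$, as soon as the kernel parameters are known to a relative accuracy well below $\log^{-2}(1/\lambda)$. This requires no assumption on the dimension or on the input distribution. For the inner weights of hierarchical kernels, the required accuracy depends on the dimension but not on the architecture.

Some questions remain. The exponent $2$ is optimal for the operator comparison, but for the prediction bound (1.1) we know only that the best exponent lies in $[1,2]$. We measure changes of $\mathrm P$ by density ratios. For Lipschitz losses, contamination in total variation can be added through the triangle inequality and the bounds of Köhler and Christmann (2022), but we do not improve that term. We have not treated pairwise losses, or the comparison of two different trees.

## 6 Appendix

### 6.1 Appendix A: Some tools

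We often use Schur's theorem: an inequality $\preceq$ between symmetric functions may be multiplied pointwise by a positive semidefinite kernel.

The first lemma is the core of the paper. Up to its sign, the function $r$ in it is a Gaussian version of the offset complexity of Liang, Rakhlin and Sridharan (2015), used here for a different purpose.

**Lemma A.1.** *Let $\mathcal C\subset\mathbb R^d$ consist of $N\ge1$ points, let $R>0$ and $\sigma^2\ge5$, and let $k(x,x')=e^{-\|x-x'\|^2}$. There are a continuous function $r$ and a continuous positive semidefinite kernel $\rho$ on $\mathbb R^d$ such that*
$$
\pm\big(\|x-x'\|^2-r(x)-r(x')\big)k\preceq e\,\sigma^2(10+4\log N)\,(k+\rho),\tag{A.1}
$$
*and such that, whenever $\operatorname{dist}(x,\mathcal C)\le R$,*
$$
|r(x)|\le R^2+2\sigma^2\log N,\qquad\rho(x,x)\le Ne^{R^2-\sigma^2/5}.\tag{A.2}
$$

*Proof.* **Step 1: the function $r$.** Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. Define
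$$
U_x:=\max_{c\in\mathcal C}\big(2\sigma\langle Z,c-x\rangle-\|c-x\|^2\big),\qquad r(x):=-\mathbb EU_x .
$$
Each variable $\exp(\langle Z,c-x\rangle/\sigma-\|c-x\|^2/(2\sigma^2))$ has mean one, so $\mathbb Ee^{U_x/(2\sigma^2)}\le N$. By Jensen's inequality, $\mathbb EU_x\le2\sigma^2\log N$. Taking $c$ nearest to $x$ gives $\mathbb EU_x\ge-\operatorname{dist}(x,\mathcal C)^2$. This proves the bound on $r$.

For $c\in\mathcal C$ we have $U_c\ge0$ and $\mathbb P(U_c>2\sigma^2(\log N+u))\le e^{-u}$. Hence
$$
(\mathbb EU_c^2)^{1/2}\le b:=2\sigma^2(\log N+2).
$$

**Step 2: domination around every centre.** Put $\Delta(x,x'):=\|x-x'\|^2-r(x)-r(x')$ and fix $c\in\mathcal C$. With $\varphi_c(x):=\|x-c\|^2-r(x)$ we have
$$
\Delta(x,x')=\varphi_c(x)+\varphi_c(x')-2\langle x-c,x'-c\rangle .
$$
Let $F_c(q):=\|q-c\|^2-\operatorname{dist}(q,\mathcal C)^2$. Expanding the squares gives
$$
F_c(x+\sigma Z)=\|x-c\|^2+2\sigma\langle Z,x-c\rangle+U_x .
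$$
Thus $\varphi_c(x)=\mathbb EF_c(x+\sigma Z)$ and $F_c(c+\sigma Z)=U_c$. Shifting the mean of the Gaussian from $x$ to $c$ yields
$$
\varphi_c(x)=\mathbb E[U_c\,e_x],\qquad e_x:=\exp\Big(\frac{\langle Z,x-c\rangle}\sigma-\frac{\|x-c\|^2}{2\sigma^2}\Big).
$$
Here $\mathbb Ee_x=1$ and $\mathbb E[e_xe_{x'}]=E_c(x,x'):=\exp(\langle x-c,x'-c\rangle/\sigma^2)$.

For real numbers $\alpha_i$ and points $x_i$, put $S:=\sum_i\alpha_ie_{x_i}$. By the Cauchy–Schwarz inequality,
$$
\Big|\sum_{i,j}\alpha_i\alpha_j\big(\varphi_c(x_i)+\varphi_c(x_j)\big)\Big|=2\,|\mathbb E[U_cS]|\,|\mathbb ES|\le2b\,\mathbb ES^2=2b\sum_{i,j}\alpha_i\alpha_jE_c(x_i,x_j).
$$
The exponential series gives $0\preceq\langle x-c,x'-c\rangle\preceq\sigma^2E_c$. With $M:=2b+2\sigma^2=\sigma^2(10+4\log N)$, we conclude that
$$
\pm\Delta\preceq ME_c\qquad\text{for every }c\in\mathcal C.\tag{A.3}
$$

**Step 3: absorbing $E_c$.** Write $k=\kappa^2$, where $\kappa(x,x')=e^{-\|x-x'\|^2/2}$. Then $\kappa=\sum_{n\ge0}\kappa_{c,n}$ with the positive semidefinite kernels
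$$
\kappa_{c,n}(x,x'):=e^{-\|x-c\|^2/2-\|x'-c\|^2/2}\,\frac{\langle x-c,x'-c\rangle^n}{n!},
$$
and $E_c\kappa=\sum_n(1+\sigma^{-2})^n\kappa_{c,n}$. Since $\sigma^{-2}\le1/5<\log(5/4)$, we have $(1+\sigma^{-2})^n\le e\,(1+(5/4)^{n-\sigma^2})$. Therefore
$$
E_c\kappa\preceq e\big(\kappa+e^{-\sigma^2/5}\tilde\kappa_c\big),\qquad\tilde\kappa_c:=\sum_n(5/4)^n\kappa_{c,n},\tag{A.4}
$$
and $\tilde\kappa_c(x,x)=e^{\|x-c\|^2/4}$.

**Step 4: localization by the second factor $\kappa$.** Let $p_x$ be the density of $x+Z/2$, and let $(V_c)_{c\in\mathcal C}$ be the Voronoi partition of $\mathbb R^d$. The kernels
$$
\chi_c(x,x'):=\int_{V_c}\sqrt{p_x(q)p_{x'}(q)}\,dq
$$
are positive semidefinite, and $\sum_c\chi_c=\kappa$. Multiply (A.3) by $\kappa\chi_c$, apply (A.4), and sum over $c$. This gives (A.1) with $\rho:=e^{-\sigma^2/5}\sum_c\tilde\kappa_c\chi_c$.

It remains to bound $\rho(x,x)$. Let $c_0\in\mathcal C$ satisfy $\|x-c_0\|\le R$. The event $x+Z/2\in V_c$ implies
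$$
\langle Z,c-c_0\rangle\ge\|x-c\|^2-\|x-c_0\|^2.
$$
Apply Markov's inequality to $e^{\langle Z,c-c_0\rangle/2}$, and use $\|c-c_0\|^2\le2\|x-c\|^2+2R^2$. We get
$$
\chi_c(x,x)=\mathbb P(x+Z/2\in V_c)\le\exp\big(-\|x-c\|^2/4+3R^2/4\big).
$$
So each of the $N$ terms $\tilde\kappa_c(x,x)\chi_c(x,x)$ is at most $e^{R^2}$, and (A.2) follows. ∎

The next lemma passes from finitely many centres to an arbitrary measure.

**Lemma A.2.** *Let $\mu$ be a probability measure on $\mathcal X$, let $\eta\in(0,1]$ and $\ell=\ell(\eta)$, and let $B$ be self-adjoint on $\mathcal E$ with $\|B\|\le1$. Write $z=\xi(x)-\xi(x')$. Let $K$ and $K^B$ be the integral operators of $k=e^{-\|z\|^2}$ and $k^B=\langle z,Bz\rangle k$. Then there is a measurable function $r$ with $\|r\|_\infty\le C\ell^2$ and*
$$
\pm(K^B-rK-Kr)\preceq C\ell^2(K+\eta).
$$

*Proof.* Splitting $B$ into its positive and negative parts, we may assume $0\preceq B\preceq I$. Let $\Pi_n$ be finite-rank orthogonal projections increasing to $I$, and put $B_n:=B^{1/2}\Pi_nB^{1/2}$. Then $k^{B_n}\to k^B$ pointwise and boundedly, so $\|K^{B_n}-K^B\|\le\eta$ for large $n$. We may therefore assume that $B=V^*V$ for a contraction $V:\mathcal E\to\mathbb R^d$.

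Put $R^2:=8\ell$ and $\sigma^2:=55\ell$, and define
$$
\mathcal G:=\big\{x:\ \mu\{x':\|\xi(x)-\xi(x')\|\le R/2\}\ge e^{-2\ell}\big\}.
$$
For $x\notin\mathcal G$ we have $\int k(x,x')\,d\mu(x')\le2e^{-2\ell}$. Moreover $k^2\le k$ and $(k^B)^2\le k$. Hence the restrictions of $k$ and $k^B$ to the complement of $\mathcal G\times\mathcal G$ have $L_2(\mu\otimes\mu)$-norm at most $2e^{-\ell}\le\eta$. If $\mathcal G$ is empty, we can take $r=0$.

Otherwise, choose a maximal subset of $\xi(\mathcal G)$ whose mutual distances exceed $R$. The balls of radius $R/2$ around its points are disjoint, so it has at most $e^{2\ell}$ points. Let $\mathcal C$ be its image under $V$. Then $\operatorname{dist}(V\xi(x),\mathcal C)\le R$ for all $x\in\mathcal G$.

Apply Lemma A.1, compose with $V\xi$, and multiply (A.1) by the kernel $e^{-\langle z,(I-B)z\rangle}$. On $\mathcal G\times\mathcal G$ we obtain
$$
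\pm\big(k^B-(r(x)+r(x'))k\big)\preceq C\ell^2(k+\rho).
$$
Here $|r|\le C\ell^2$, and $\rho$ is positive semidefinite with $\rho(x,x)\le e^{2\ell+8\ell-11\ell}\le\eta$. In particular $|\rho|\le\eta$.

Set $r:=0$ outside $\mathcal G$ and pass to integral operators. The contributions of $\rho$ and of the complement of $\mathcal G\times\mathcal G$ have operator norm at most $C\ell^2\eta$. This proves the assertion. ∎

**Lemma A.3.** *Suppose that (2.1) holds with $\varepsilon>0$. Then*
$$
wK_2w\preceq e^\varepsilon(K_1+3\varepsilon\eta).\tag{A.5}
$$
*Moreover, for every $f\in H_2$ there is $g\in H_1$ with*
$$
\|g\|_{H_1}^2+\frac{\|wf-g\|^2_{L_2(\mu)}}{3\varepsilon\eta}\le e^\varepsilon\|f\|^2_{H_2}.\tag{A.6}
$$

*Proof.* Inequality (A.5) follows from $e^\varepsilon-w^2\le e^\varepsilon(1-e^{-3\varepsilon})\le3\varepsilon e^\varepsilon$.

Put $u:=(K_1+3\varepsilon\eta)^{-1}(wf)$ and $g:=\int k_1(\cdot,x)u(x)\,d\mu(x)$. The left side of (A.6) equals
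$$
s:=\langle u,(K_1+3\varepsilon\eta)u\rangle=\langle wu,f\rangle.
$$
The reproducing property and (A.5) give $s^2\le\|f\|^2_{H_2}\langle wu,K_2wu\rangle\le e^\varepsilon\|f\|^2_{H_2}\,s$. ∎

### 6.2 Appendix B: Proofs for results in Section 2

**Proof of Theorem 2.3.** We may assume $\delta:=\delta(A_1,A_2)>0$. On the range of $A_1^{1/2}$, the quadratic form $A_1^{1/2}z\mapsto\langle z,A_2z\rangle$ is well defined and lies between $e^{-\delta}\|\cdot\|^2$ and $e^\delta\|\cdot\|^2$. Hence $A_2=A_1^{1/2}e^{\delta B}A_1^{1/2}$ for a self-adjoint $B$ with $\|B\|\le1$.

For $t\in[0,1]$, put $\xi_t:=e^{t\delta B/2}A_1^{1/2}\xi$ and $z_t:=\xi_t(x)-\xi_t(x')$. The kernels $e^{-\|z_t\|^2}$ join $k_{A_1}$ to $k_{A_2}$. Their derivative in $t$ is $-\delta\langle z_t,Bz_t\rangle e^{-\|z_t\|^2}$, and their second derivative is uniformly bounded. Let $T_t$ be the integral operator of $e^{-\|z_t\|^2}$ plus $\eta$. Then $t\mapsto T_t$ is continuously differentiable in operator norm.

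Let $M:=C\delta\ell(\eta)^2$, with $C$ large enough. For each $t$, Lemma A.2 applied to $\xi_t$ provides a function $r_t$ with
$$
\|r_t\|_\infty\le M,\qquad\pm(\dot T_t-r_tT_t-T_tr_t)\preceq MT_t .\tag{B.1}
$$
Here the extra term $2\eta r_t$ has been absorbed using $T_t\succeq\eta$. By continuity and the same lower bound, $r_t$ satisfies (B.1) with $2M$ at all times in a neighbourhood of $t$. By compactness we may thus take $t\mapsto r_t$ piecewise constant, with $2M$ in place of $M$.

Put $w_t:=\exp(-\int_0^tr_s\,ds)$. For $u\in L_2(\mu)$ and all but finitely many $t$,
$$
\Big|\frac d{dt}\langle w_tu,T_tw_tu\rangle\Big|=\big|\langle w_tu,(\dot T_t-r_tT_t-T_tr_t)w_tu\rangle\big|\le2M\langle w_tu,T_tw_tu\rangle .
$$
Integration gives (2.1) with $w=w_1$ and $\varepsilon=2M$. ∎

**Proof of Theorem 2.6.** Let $\mu:=(\mathrm P_{1,X}+\mathrm Q)/2$, and let $w$ be the corresponding multiplier. Unlabelled norms and inner products refer to $L_2(\mu)$. Put $p_j:=d\mathrm P_{j,X}/d\mu$ and $q:=d\mathrm Q/d\mu$. Then $p_1,q\le2$, and $p_2=\theta p_1$ with $e^{-\varepsilon}\le\theta\le e^\varepsilon$.

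Let $S_j:H_j\to L_2(\mu)$ be the inclusion, so that $K_j=S_jS_j^*$. Define
$$
G_j:=S_j(S_j^*p_jS_j+\lambda_j)^{-1}S_j^* .
$$
The normal equations give $f_j=G_jb_j$ in $L_2(\mu)$, where
$$
b_j:=p_1y_j,\qquad y_j(x):=\mathbb E_{\mathrm P_1}\Big[Y\frac{d\mathrm P_j}{d\mathrm P_1}\,\Big|\,X=x\Big].
$$
For any bounded operator $V$, we have $\langle z,(V^*V+\lambda)^{-1}z\rangle=\min_u(\|u\|^2+\lambda^{-1}\|z-V^*u\|^2)$. With $V=\sqrt{p_j}S_j$ and $z=S_j^*a$, this becomes
$$
\langle a,G_ja\rangle=\min_u\Big(\|u\|^2+\lambda_j^{-1}\big\langle a-\sqrt{p_j}u,\,K_j(a-\sqrt{p_j}u)\big\rangle\Big).\tag{B.2}
$$

Let $u$ be the minimizer for $j=1$, and put $v:=a-\sqrt{p_1}u$. Use $w\theta^{-1/2}u$ as a candidate in (B.2) for $j=2$ and the vector $wa$. By (A.5) with $\eta=\lambda_1$,
$$
\langle wa,G_2wa\rangle\le e^{3\varepsilon}\|u\|^2+e^{2\varepsilon}\lambda_1^{-1}\langle v,K_1v\rangle+3\varepsilon e^{2\varepsilon}\|v\|^2 .
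$$
Since $\|v\|^2\le2\|a\|^2+4\langle a,G_1a\rangle$, this shows $wG_2w\preceq G_1+C\varepsilon(G_1+I)$.

Exchanging the two triples, and using $\lambda_1\le2\lambda_2$ and $p_2\le4$, gives $G_1\preceq wG_2w+C\varepsilon(wG_2w+w^2)$. Together,
$$
\pm(wG_2w-G_1)\preceq C\varepsilon(G_1+I).\tag{B.3}
$$

Put $\|a\|_*^2:=\langle a,(G_1+I)a\rangle$. The quantity $\langle a,G_1a\rangle$ is the supremum of $\langle a,f\rangle^2$ over all $f\in H_1$ with $\|f\|^2_{L_2(\mathrm P_{1,X})}+\lambda_1\|f\|_{H_1}^2\le1$. Hence, by (2.2),
$$
\|qh\|_*^2\le(\tau+2)\|h\|^2_{L_2(\mathrm Q)},\qquad\|p_1h\|_*^2\le3\|h\|^2_{L_2(\mathrm P_{1,X})}.\tag{B.4}
$$
For $a=qh$ with $\|h\|_{L_2(\mathrm Q)}=1$, write
$$
\langle a,f_2-f_1\rangle=\Big\langle\frac aw,(wG_2w-G_1)\frac{b_2}w\Big\rangle+\Big\langle\frac aw-a,G_1\frac{b_2}w\Big\rangle+\Big\langle a,G_1\Big(\frac{b_2}w-b_1\Big)\Big\rangle .
$$
We have $|1/w-1|\le2\varepsilon$ and $\|y_2-y_1\|_{L_2(\mathrm P_{1,X})}\le2\varepsilon\|Y\|_{L_2(\mathrm P_1)}$. By (B.3) and (B.4), each of the three terms is at most $C\sqrt\tau\,\varepsilon\|Y\|_{L_2(\mathrm P_1)}$ in absolute value. Taking the supremum over $h$ completes the proof. ∎

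**Proof of Theorem 2.8.** We suppress the first two arguments of $L$. If $|v-1|\le1$, then $vt$ is a convex combination of $t$ with either $0$ or $2t$. Hence
$$
L(vt)\le L(t)+c_L|v-1|\big(1+L(0)+L(t)\big).\tag{B.5}
$$
Note also that $0\le J_j\le\mathcal R_{\mathrm P_j}(0)\le2c_L$.

Fix $x_0\in\mathcal X$ and put $\mu:=(\mathrm P_{1,X}+\delta_{x_0})/2$. Let $g$ be given by Lemma A.3 for $f=f_2$ and $\eta=\lambda_1$, and put $s:=\|wf_2-g\|_{L_2(\mu)}$. By (A.6), the Lipschitz property and (B.5),
$$
\mathcal R_{\mathrm P_1}(g)+\lambda_1\|g\|^2_{H_1}+\frac{s^2}{3\varepsilon}
\le\mathcal R_{\mathrm P_1}(wf_2)+\sqrt2c_Ls+e^\varepsilon\lambda_1\|f_2\|_{H_2}^2
\le J_2+C_L\varepsilon+\frac{s^2}{6\varepsilon}.
$$
In particular $J_1\le J_2+C_L\varepsilon$. Exchanging the triples affects only the constants, so $|J_1-J_2|\le C_L\varepsilon$. Inserting this into the last display and using strong convexity, we get
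$$
\lambda_1\|g-f_1\|^2_{H_1}\le\mathcal R_{\mathrm P_1}(g)+\lambda_1\|g\|^2_{H_1}-J_1\le C_L\varepsilon,\qquad s\le C_L\varepsilon .\tag{B.6}
$$

Since $|f_2(x_0)|\le\|f_2\|_{H_2}\le C_L\lambda_1^{-1/2}$, it follows that
$$
|f_1(x_0)-f_2(x_0)|\le\|f_1-g\|_{H_1}+\sqrt2s+2\varepsilon|f_2(x_0)|\le C_L\sqrt{\varepsilon/\lambda_1}.
$$
This is the bound in the supremum norm.

By (A.6) and (B.6), $\sqrt{\lambda_1}\|f_1\|_{H_1}\le\sqrt{\lambda_2}\|f_2\|_{H_2}+C_L\sqrt\varepsilon$. The same holds with the indices exchanged. So the two penalty terms differ by at most $C_L\sqrt\varepsilon$, and hence so do the two risks.

Finally, let $L'$ be $c_L$-Lipschitz. Convexity then gives
$$
\beta(t',t):=L(t')-L(t)-L'(t)(t'-t)\ge\frac{(L'(t')-L'(t))^2}{2c_L}.
$$
By the first order condition at $f_1$, the middle expression in (B.6) equals $\lambda_1\|g-f_1\|^2_{H_1}+\mathbb E_{\mathrm P_1}\beta(g,f_1)$. Thus $\mathbb E_{\mathrm P_1}\beta(g,f_1)\le C_L\varepsilon$.

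Next, $\beta(vt,t)\le L(vt)+L((2-v)t)-2L(t)$, so (B.5) yields $\mathbb E_{\mathrm P_1}\beta(wf_2,f_2)\le C_L\varepsilon$. Also $\|L'(g)-L'(wf_2)\|_{L_2(\mathrm P_1)}\le\sqrt2c_Ls$. The triangle inequality along $f_1,g,wf_2,f_2$ gives the last assertion. ∎

**Proof of Corollary 2.9.** Theorem 2.3 verifies Assumption 2.5. For (1.1), take $\mathrm Q=\mathrm P_X$ and $\tau=1$. If $\varepsilon>1/2$, use instead that least squares solutions satisfy $\|f_j\|_{L_2(\mathrm P_X)}\le\|Y\|_{L_2(\mathrm P)}$. ∎

**Proof of Corollary 2.10.** Let $\Sigma$ and $\Sigma_n$ be the population and empirical second moment operators of $k_A(\cdot,X)$, which is a unit vector in a separable Hilbert space. We use Lemma 3.6 of Rudi, Canas and Rosasco (2013): if $Cn^{-1}\log(n/\vartheta)\le\lambda\le\|\Sigma\|$, then $\Sigma+\lambda\preceq2(\Sigma_n+\lambda)$ with probability at least $1-\vartheta$. For $\lambda>\|\Sigma\|$ this inequality always holds.

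On this event, (2.2) holds with $\mathrm P_1=\mathrm D$, $\mathrm Q=\mathrm P_X$ and $\tau=2$. The event does not involve $(\hat\lambda,\hat A)$, so Corollary 2.9 applies to all these pairs at once. ∎

### 6.3 Appendix C: Proofs for results in Section 3

Fix $\ell\ge1$. For $s\in[0,\infty)^d$, let $\mathcal N_s$ be the Gaussian measure with Fourier transform $\exp(-\sum_js_jz_j^2)$. We call a signed measure $\Lambda'$ *$M$-dominated* by a probability measure $\Lambda$ if $|\Lambda'|\le M\Lambda+\rho$ for some measure $\rho$ of mass at most $Me^{-\ell}$.

**Lemma C.1.** *Let $\nu$ be a finite measure on $[0,\infty)^d$, and let $h$ be measurable with $|h|\le1$. Let $S$ be the sum of the points of a Poisson process with intensity $\nu$. Then*
$$
\Lambda':=\int h(a)\,\mathbb E[\mathcal N_{S+a}-\mathcal N_S]\,d\nu(a)
$$
*is $Cd\ell$-dominated by $\Lambda:=\mathbb E\mathcal N_S$.*

*Proof.* Let $T:=C_1(d+\ell)$, where $C_1$ is a large universal constant. With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, put
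$$
I_j(s):=\int\min(1,a_j/s)\,d\nu(a).
$$
This function is continuous and nonincreasing on $[0,\infty)$, and it tends to zero. For $s>0$,
$$
\mathbb Ee^{-S_j/s}=\exp\Big(-\int(1-e^{-a_j/s})\,d\nu\Big)\le e^{-5I_j(s)/8}.\tag{C.1}
$$
Let $\theta_j$ be the smallest $s\ge0$ with $I_j(s)\le T$. Call $a$ *large* if $a_j>\theta_j$ for some $j$, and *small* otherwise. The set $\mathcal L$ of large $a$ satisfies $\nu(\mathcal L)\le dT$. We split $\Lambda'$ into three parts.

*Large jumps.* Let $W$ be the sum of $h$ over the Poisson points in $\mathcal L$, minus $\int_{\mathcal L}h\,d\nu$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that $\mathbb E\sum_aF(a,S)=\int\mathbb EF(a,S+a)\,d\nu(a)$, where the sum runs over the Poisson points. So the contribution of $\mathcal L$ to $\Lambda'$ is $\mathbb E[W\mathcal N_S]$.

For $u:=\sqrt{\ell/(dT)}\le1$ we have $\mathbb Ee^{\pm uW}\le e^{u^2dT}=e^\ell$. With $M_1:=2\ell/u\le Cd\ell$, this gives
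$$
\mathbb E(|W|-M_1)_+\le2u^{-1}e^{\ell-uM_1}\le M_1e^{-\ell}.
$$
Hence this part is $M_1$-dominated.

*Small jumps on a typical event.* Let $\Omega$ be the event that $S_j\ge T\theta_j/2$ for all $j$. On $\Omega$, for small $a$, the numbers $t_j:=a_j/S_j$ satisfy $t_j\le2/T$. Also $\int_{\mathcal L^c}t_j\,d\nu\le2$.

Let $g_j$ be the standardized coordinates under $\mathcal N_S$, with $g_j:=0$ if $S_j=0$, and put $V:=\sum_j(1+g_j^2)$. Then $d\mathcal N_{S+a}/d\mathcal N_S=e^\zeta$, where
$$
\zeta=\frac12\sum_j\Big(\frac{t_jg_j^2}{1+t_j}-\log(1+t_j)\Big),\qquad|\zeta|\le\frac12\sum_jt_j(1+g_j^2)\le\frac VT .
$$
It follows that $\int_{\mathcal L^c}|e^\zeta-1|\,d\nu\le Ve^{V/T}$. On $\{V\le T\}$ this is at most $eT$. Since $\int e^{V/4}d\mathcal N_S\le e^d$ and $T\ge16$,
$$
\int_{V>T}Ve^{V/T}\,d\mathcal N_S\le16e^{d-T/8}\le e^{-\ell}.\tag{C.2}
$$
So this part is $eT$-dominated.

*Small jumps outside $\Omega$.* If $\theta_j>0$, then $I_j(\theta_j)=T$. Markov's inequality and (C.1) therefore give $\mathbb P(\Omega^c)\le de^{-T/8}$.

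In one dimension, $\mathcal N_{s+a}\ge(1+a/s)^{-1/2}\mathcal N_s$. Comparing one coordinate at a time, we see that $|\mathcal N_{S+a}-\mathcal N_S|$ has mass at most $2\sum_j\min(1,a_j/S_j)$. So the total variation of the remaining part is at most $2\sum_j\mathbb E[I_j(S_j)1_{\Omega^c}]$.

For $0<v\le I_j(0)$, let $s$ be the largest point with $I_j(s)\ge v$. Then
$$
\mathbb P(I_j(S_j)\ge v)=\mathbb P(S_j\le s)\le e^{1-v/2}.
$$
This follows from (C.1) if $s>0$, and from $\mathbb P(S_j=0)=e^{-I_j(0)}$ if $s=0$. Thus $\mathbb EI_j(S_j)^2\le C$. By the Cauchy–Schwarz inequality, the remaining part has total variation at most $Cd^{3/2}e^{-T/16}\le e^{-\ell}$. Adding the three parts proves the lemma. ∎

**Proof of Theorem 3.1.** Every $k_v$ has the form $\mathbb E\exp(-\sum_jS_{v,j}z_j^2)$ for a random vector $S_v\in[0,\infty)^d$. For a leaf, $S_v$ is deterministic. For any other node, $S_v$ is the sum of a Poisson process with intensity $\sum_ua_{v,u}\operatorname{Law}(S_u)$.

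For an integer $n\ge0$, (3.1) gives $k_v^n=\mathbb E\prod_uk_u^{N_u}$, where the $N_u$ are independent Poisson variables with means $na_{v,u}$. Descending from the root to layer $i$, we obtain
$$
k=\mathbb E\prod_{v\text{ in layer }i}k_v^{N_v}.\tag{C.3}
$$
The $N_v$ have finite means, and their joint law depends only on the weights above layer $i$.

Join the two systems of weights by $a^{1-t}\tilde a^t$, $t\in[0,1]$. The derivative $\dot k$ is the sum of the partial derivatives $\dot k^{(i)}$ with respect to the weights of the individual layers. Fix $t$ and $i$, differentiate under the expectation in (C.3), and condition on $(N_v)$.

If $i>1$, the product in (C.3) is the Fourier transform of the measure $\Lambda$ of Lemma C.1 for
$$
\nu=\sum_{v,u}N_va_{v,u}\operatorname{Law}(S_u).
$$
The derivative of $\nu$ is $\delta_ih\nu$ with $|h|\le1$. So the derivative of the product is the Fourier transform of $\delta_i\Lambda'$.

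If $i=1$, the product is the Fourier transform of some $\mathcal N_s$, and $\dot s_j=\delta_1h_js_j$ with $|h_j|\le1$. The derivative of $\mathcal N_s$ has density $\delta_1\sum_jh_j(g_j^2-1)/2$ with respect to $\mathcal N_s$. This is at most $\delta_1V$ in absolute value, so (C.2) gives the same domination.

Now average over $(N_v)$ and take real parts of Fourier transforms, with $\ell=\ell(\eta)$. We get
$$
\pm\dot k^{(i)}\preceq Cd\ell\,\delta_i\,(k+\rho_i),
$$
where $\rho_i$ is a kernel bounded by $e^{-\ell}\le\eta$. Summing over $i$ yields $\pm\dot K\preceq Cd\ell\delta(K+\eta)$ on every $L_2(\mu)$. Integration over $t$ gives (2.1) with $w\equiv1$. ∎

### 6.4 Appendix D: Proofs for results in Section 4

**Proof of Theorem 4.1.** Fix $\beta\in(0,1/2)$ with $2\beta<2-\alpha$, and an integer $p\ge2/\beta$. Let $m$ be a large integer. The constants in $O(\cdot)$ may depend on $p$. Put
$$
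s:=m^{-2},\qquad b:=\lfloor m^{1/2-\beta}\rfloor,\qquad N:=m^{5p+4},\qquad\delta:=\frac6{mb^2}.
$$
Embed a rooted $N$-ary tree of height $m$ in Euclidean space, so that its edges are mutually orthogonal segments of length $b$. Let $\mathcal Z$ consist of the grid points of spacing $s$ on all edges, including the vertices. Let $\mu$ be uniform on $\mathcal Z$, and put $\eta:=m^{-6m}/|\mathcal Z|$. Then $\ell(\eta)=O(m\log m)$, so $\delta\,\ell(\eta)^\alpha\to0$.

It therefore suffices to show that, for large $m$, the kernels
$$
k_1=e^{-\|x-x'\|^2/2},\qquad k_2=e^{-(1+\delta)\|x-x'\|^2/2}
$$
are not $(1,\eta)$-close. Suppose they are, with a multiplier $w$ satisfying $|\log w|\le1$. By Lemma A.3, every $f\in H_2$ has a partner $g\in H_1$ with
$$
\|g\|_{H_1}\le2\|f\|_{H_2},\qquad\max_{\mathcal Z}|wf-g|\le3m^{-3m}\|f\|_{H_2}.\tag{D.1}
$$

*Step 1: $w$ is very smooth along each edge.* On a line with coordinate $v$, the restriction of $H_1$ consists of the functions $e^{-v^2/2}G(v)$ with $G=\sum_na_nv^n$ and finite squared norm $\|G\|_F^2:=\sum_nn!\,a_n^2$. Comparing spectral densities gives $k_1\preceq\sqrt{1+\delta}\,k_2$ on the line. So each such function extends to an element of $H_2$ of norm at most $2\|G\|_F$.

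Choose $p+1$ consecutive grid points on an edge. Choose a window of $m+1$ consecutive grid points on that edge containing them, with coordinates $v=0,s,\dots,1/m$. Let $q$ be the monic polynomial whose zeros are the other $m-p$ points of the window. Its coefficient of $v^{m-p-i}$ is at most $1/i!$ in absolute value, so $\|q\|_F\le e\sqrt{(m-p)!}$.

Apply (D.1) to an extension of $e^{-v^2/2}q(v)$. We obtain a function $G$ with
$$
\|G\|_F=O\big(\sqrt{(m-p)!}\big),\qquad wq=G+O\big(m^{-3m}\sqrt{m!}\big)\ \text{ on the window}.
$$
Now take the $m$-th divided difference over the window. For $wq$, Lagrange's formula shows that it equals the $p$-th divided difference of $w$ at the chosen points. For $G$, it equals $G^{(m)}(v)/m!$ at some $v\in[0,1/m]$, and
$$
\frac{|G^{(m)}(v)|}{m!}\le\frac{\|G\|_F}{\sqrt{m!}}\sum_{i\ge0}\binom{m+i}im^{-i}=\frac{\|G\|_F}{\sqrt{m!}}\Big(1-\frac1m\Big)^{-m-1}=O(m^{-p/2}).
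$$
The absolute values of the coefficients of the divided difference sum to $(2/s)^m/m!$, so the error term contributes $O((2/m)^m)$. Writing $\nabla$ for the forward difference of step $s$, we conclude that on every edge
$$
\nabla^pw=O(s^pm^{-p/2}).\tag{D.2}
$$

*Step 2: branching prescribes the average of $w$ near a vertex.* Let $a$ be a vertex with outgoing unit directions $e_1,\dots,e_N$, and let $\Phi(x):=k_1(\cdot,x)$. A direct computation gives
$$
\Big\|\frac1N\sum_j\Phi(a+ue_j)-e^{-u^2/2}\Phi(a)\Big\|_{H_1}^2=\frac{1-e^{-u^2}}N .
$$
Apply (D.1) to $f=k_2(\cdot,a)$, and take the inner product of its partner $g$ with the vector above. For grid values $u\in[0,1]$, this yields
$$
\Psi(u):=\frac1N\sum_jw(a+ue_j)-w(a)e^{\delta u^2/2}=O(N^{-1/2}).\tag{D.3}
$$

*Step 3: extrapolation.* We have $\delta\le6/m$ and $\sqrt\delta\,b\le1$. So the $p$-th derivative of $e^{\delta u^2/2}$ is $O(m^{-p/2})$ on $[0,b]$, and (D.2) also holds for $\Psi$. Put $n:=b/s\le m^{5/2}$. Newton's formula reads
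$$
\Psi(b)=\sum_{i<p}\binom ni\nabla^i\Psi(0)+\sum_{j=0}^{n-p}\binom{n-1-j}{p-1}\nabla^p\Psi(js).
$$
The coefficients of the second sum add up to $\binom np$. By (D.2) and (D.3),
$$
\Psi(b)=O\big(n^pN^{-1/2}+(b/\sqrt m)^p\big)=O(m^{-2}).
$$
Since $\delta b^2/2=3/m$ and $w\ge1/e$, some child $a'$ of $a$ satisfies
$$
\log w(a')\ge\log w(a)+3/m-O(m^{-2}).
$$
Following such children from the root to a leaf increases $\log w$ by at least $3-O(1/m)$. For large $m$, this contradicts $|\log w|\le1$. ∎

**Proof of Proposition 4.2.** Let $\mathrm P_X=N(0,1/4)$, and let $K_t$ be the integral operator of $e^{-t(x-x')^2}$. By Rasmussen and Williams (2006, Section 4.3.1), its eigenvalues are
$$
(1-b_t)b_t^j,\quad j\ge0,\qquad b_t:=\frac t{1+t+\sqrt{1+2t}}.
$$
We have $b_4=1/2$, and $b_t$ has a positive derivative.

Put $\lambda:=2^{-j-1}$ and $t:=4+1/j$. The eigenvalue with index $j$ equals $\lambda$ for $K_4$. For large $j$, it is at least $(1+c)\lambda$ for $K_t$. Weyl's inequality gives
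$$
\|K_t(K_t+\lambda)^{-1}-K_4(K_4+\lambda)^{-1}\|\ge c.
$$
Take $Y=y(X)$, where $y$ is a unit vector at which this compact operator attains its norm. ∎

**Proof of Proposition 4.3.** Let $\mathrm P_X$ be uniform on the standard basis of $\mathbb R^d$. Let $Y=y(X)$ equal $1$ on the first half of the basis and $-1$ on the second half. Put
$$
\kappa_t:=\exp\Big(-\sum_{j\le d/2}z_j^2-t\sum_{j>d/2}z_j^2\Big),\qquad k_t:=e^{-(1-\kappa_t)},
$$
and let $u:=e^{-1}$ and $v:=e^{-t}$.

The functions that are constant on both halves form an invariant subspace of the integral operator of $k_t$. On this subspace the operator is
$$
\frac1{2e}\begin{pmatrix}e^{u^2}&e^{uv}\\e^{uv}&e^{v^2}\end{pmatrix}
$$
plus a diagonal matrix with entries in $[0,1/d]$. For $t=1$, the function $y$ is an eigenvector with eigenvalue at most $\lambda$. So the least squares solution has norm at most $1/2$.

The displayed matrix has trace at most $1$ and determinant at least $(u-v)^2/(4e^2)$. Choose $t=1+C/\sqrt d$ so that $(u-v)^2\ge12e^2/d$. Both eigenvalues are then at least $3\lambda$, and the solution has norm at least $3/4$. This proves (i).

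For (ii), let $K_t$ be the integral operator of $\kappa_t$. Then $\langle y,K_ty\rangle-(u-v)^2/4\in[0,1/d]$. Hence $\langle y,(K_t+\eta)y\rangle$ is at most $2/d$ for $t=1$, and at least $4/d$ for the value of $t$ chosen above. The ratio exceeds $e^{1/2}$. ∎
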